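# Near-Instance-Optimal Gridless Two-Dimensional Harmonic Retrieval on Uniform Arrays in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies two-dimensional (2D) harmonic retrieval from $L$ measurement vectors of a fully sampled $N\times N$ array. The sources are uncorrelated and Gaussian, the noise floor is known, and the total received power is at most $\kappa\ge 2N^2$ times that floor. Their number, separation and relative powers are arbitrary. Fix $\varepsilon\in(0,1/2]$. We construct a gridless estimator that needs $O(\log^2\kappa)$ measurement vectors and, given precomputed tapers, runs in time $LN^2\,\mathrm{polylog}(\kappa L)$. For every scene, with high probability, it estimates all local features of the spectrum within the two-point lower bound of that scene, evaluated for $(1-\varepsilon)$ times the aperture and $O(\log^2(\kappa L))$ times fewer measurement vectors. We also determine the minimax number of measurement vectors needed to estimate the covariance of this subarray to a small relative error $\eta$. For large $N$ it is of order $\min\{N,\log\kappa/\log\log\kappa\}^2/\eta^2$. For the whole aperture, order $N^2/\eta^2$ is necessary already at polynomially large $\kappa$.**

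***Index Terms*—Super-resolution, 2D harmonic retrieval, MMV, redundancy reduction, instance optimality, sample complexity.**

## I. Introduction

Two-dimensional (2D) harmonic retrieval underlies direction finding with planar arrays, radar imaging and channel estimation. When multiple measurement vectors (MMV), or snapshots, are available, most methods start from the sample covariance. On an $N\times N$ array this matrix is singular until $N^2$ snapshots have been collected, and the classical rule for adaptive processing asks for about twice that many [1].

Gridless methods compensate with structure. Atomic norm minimization (ANM) and its relatives fit a two-level Toeplitz matrix by semidefinite programming (SDP) [2], [3]. Decoupled ANM (D-ANM) shrinks the SDP [4]. Zhang, Wang, Tian, Leus and Zhang [5] carried decoupling to the MMV case through a redundancy reduction (RR) transformation, which replaces the covariance by its distinct lags. They sought low computational cost, few snapshots and mild conditions on the sources. Their fastest program costs $O(N^{6.5})$ operations, and its theory concerns at most $2N-2$ separated sources.

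The goal of this paper is to find how far these three aims can be reached together when all sensors are observed. Without a separation condition, the worst-case frequency error says little, since some scenes cannot be resolved at all. We therefore compare the estimator with the information limit of each individual scene. Our contributions, for uncorrelated Gaussian sources with total power at most $\kappa$ times a known noise floor, are as follows.

- We introduce a subband RR (SRR) transformation, which splits the problem into independent convex programs of polylogarithmic size. The resulting gridless estimator runs in time nearly linear in the size of the data.
- We prove that its errors are locally unavoidable. On every small frequency patch, the estimate coincides with a scene that no test can reliably distinguish from the true one, using $(1-\varepsilon)$ times the aperture and polylogarithmically fewer snapshots. The number of sources may exceed the number of sensors, and the spectrum may have a continuous part.
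- We determine the minimax number of snapshots for estimating the subarray covariance in relative error. For fixed $\varepsilon$ and fixed small error it is of order $\min\{N,\log\kappa/\log\log\kappa\}^2$. The lower bound also shows that the snapshot factor lost by our estimator is necessary up to $(\log\log\kappa)^2$, for fixed $\varepsilon\le1/4$, $L\le\kappa^{O(1)}$ and large $N\ge\log\kappa$.

The rest of this paper is organized as follows. Section II gives the model and prior art. Section III presents the estimator and the theorems. Section IV discusses weighted fitting, complexity and scope, and Section V concludes. The main proofs are in the appendices.

*Notations:* $[n]=\{0,\dots,n-1\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{j2\pi x}$. Distances on $\mathbb T^2$ are wrap-around $\ell_\infty$ distances, and $df$ is Lebesgue measure. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_W=\|W^{-1/2}XW^{-1/2}\|_F$ for $W\succ0$. $C$ denotes an absolute constant that may change between occurrences.

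## II. Signal Model and Prior Art

### A. Signal Model

Let $N\ge2$. For $f\in\mathbb T^2$ and a finite measure $\nu$ on $\mathbb T^2$, put

$$a_n(f)=\big(e(f\cdot t)\big)_{t\in[n]^2},\qquad T_n(\nu)=\int a_n(f)a_n(f)^H\,d\nu(f).$$

A *scene* is a finite nonnegative measure $\mu$ on $\mathbb T^2$. We observe independent snapshots

$$y(l)\sim\mathcal{CN}\big(0,\;T_N(\mu)+I\big),\qquad l=1,\dots,L. \tag{1}$$

For $\mu=\sum_ir_i\delta_{f^i}$, this is the model of [5] with Gaussian sources and no compression. The known noise floor is normalized to one. Any further stationary noise or clutter is part of $\mu$. Our only assumption is that, for a known $\kappa\ge2N^2$,

$$\mu\in\mathcal M(\kappa)=\{\mu:\ N^2(1+\mu(\mathbb T^2))\le\kappa\}.$$

Fix $\varepsilon\in(0,1/2]$, and set $g=\lceil\varepsilon N\rceil$ and $N'=N-g+1>(1-\varepsilon)N$. The *subarray* is $[N']^2$. Write $T=T_{N'}$ and $R(\mu)=T(\mu)+I$.

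We use two performance criteria. The first is the relative error

$$d(\hat R,R)=\|R^{-1/2}(\hat R-R)R^{-1/2}\|.$$

Thus $d\le\eta$ means that the output power of every spatial filter is correct within a factor $1\pm\eta$. This includes filters that null strong sources to reveal weak ones.

The second criterion concerns the spectrum itself. Two scenes are *$L'$-indistinguishable* if the laws of $L'$ subarray snapshots under them are within total variation distance $1/4$. The two error probabilities of any test between them then sum to at least $3/4$.

### B. Prior Art

*1) Gridless 2D methods:* The guarantees for vectorized and decoupled ANM [2]–[5] restrict the number or the separation of the sources. The finite-sample bound in [5] concerns absolute error and grows with the total power and the number of sources. Its weighted error constraint inverts the sample covariance, and so needs at least as many snapshots as channels.

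*2) Super-resolution theory:* Positivity can replace separation, either without noise [6] or under a bound on the local number of sources [7]. Recent multivariate results include a nonconvex MUSIC algorithm [8] and min-max error bounds [9]. These are guarantees over classes of point-source configurations. Our benchmark is the individual scene under model (1).

*3) Toeplitz covariance estimation:* Eldar, Li, Musco and Musco [10] showed in 1D that polylogarithmically many snapshots give $\|\hat R-R\|\le\eta\|R\|$. They listed relative (Loewner) error as an open direction, noting that their results apply to it when $R$ is well conditioned.

*4) Ideas used here:* Our estimator combines filter-bank spectral estimation [11], [12], multitaper statistics [13] and weighted covariance matching [14]. The upper bound in Theorem 2 uses spatial smoothing [15]. The two-point benchmark follows [16], [17]. The lower bound is suggested by the fact that some parameters of a random field cannot be learned from one realization on a bounded domain [18]. To our knowledge, the guarantees below are new.

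## III. Subband Redundancy Reduction Based Harmonic Retrieval

### A. Subband Redundancy-Reduction Transformation

The lag sums of the sample covariance carry the same information as the untapered periodogram. SRR instead keeps the cross-periodograms of polylogarithmically many tapers. Set

$$\lambda=\frac{\log(\kappa L)}{\varepsilon},\quad \xi=(\kappa L)^{-4},\quad r=\lceil\log(1/\xi)\rceil,\quad J=\max\Big\{1,\Big\lfloor\frac g{3r}\Big\rfloor\Big\},\quad q=\Big\lceil\frac{280r}{\varepsilon}\Big\rceil .$$

Since $\varepsilon\lambda\le r\le5\varepsilon\lambda$ and $J\ge g/(6r)$, we have

$$q\le C\lambda,\qquad 2/J\le60\lambda/N,\qquad J\le\max\{1,N/\lambda\}. \tag{2}$$

For each of the $J^2$ centers $c\in(J^{-1}\mathbb Z/\mathbb Z)^2$, define the band

$$B_c=\{c+\theta/J:\ \theta\in[-1,1]^2\}.$$

The entries of $a_{N'}(c+\theta/J)$ are $e(c\cdot t)\,e(\theta_1t_1/J)\,e(\theta_2t_2/J)$. Let $\tilde a_c(\theta)$ be the vector obtained by replacing each of the last two factors by its Taylor polynomial of degree $q-1$.

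*Lemma 1:* There is a filter $h(f)=\sum_{s\in[g]^2}h_se(f\cdot s)$ such that $w_c(f)=|h(f-c)|^2$ satisfies

$$\sum_cw_c=1,\qquad \chi:=\sum_cw_c\,(1-\mathbf 1_{B_c})\le2\xi . \tag{3}$$

Moreover, $\|a_{N'}(c+\theta/J)-\tilde a_c(\theta)\|\le3\xi N$ for $\theta\in[-1,1]^2$.

*Proof:* See Appendix A. □

Let the columns of $Q_0$ be an orthonormal basis of the polynomials on $[N']^2$ of degree less than $q$ in each variable. There are at most $q^2$ columns. Put $Q_c=\mathrm{diag}(a_{N'}(c))Q_0$. Then $\tilde a_c(\theta)=Q_cb(\theta)$, where $b$ does not depend on $c$ and has degree less than $q$ in each of $\theta_1,\theta_2$.

The SRR transformation of a snapshot is

$$z_c=Q_c^H\Big(\sum_{s\in[g]^2}h_s\,e(-c\cdot s)\,y_{t+s}\Big)_{t\in[N']^2}. \tag{4}$$

The filter in (4) maps $a_N(f)$ to $h(f-c)a_{N'}(f)$. Hence $z_c$ has covariance

$$\Sigma_c=Q_c^HT(w_c\mu)Q_c+G,\qquad G=Q_0^HT(w_0\,df)Q_0, \tag{5}$$

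where $G$ is known.

### B. Gridless Fitting

Split the snapshots into two groups of size $\lfloor L/2\rfloor$. Let $\hat\Sigma_c^{(1)}$ and $\hat\Sigma_c^{(2)}$ be the two sample covariances of $z_c$, and put $W_c=\hat\Sigma_c^{(1)}+\kappa^{-1}I$. For a measure $\nu$ on $[-1,1]^2$ write $\mathcal B(\nu)=\int bb^Hd\nu$.

In each band, find an atomic measure $\hat\nu_c$ that solves

$$\min_{\nu\ge0,\ \nu([-1,1]^2)\le\kappa/N^2}\ \big\|\hat\Sigma_c^{(2)}-G-\mathcal B(\nu)\big\|_{W_c}^2 \tag{6}$$

to additive accuracy $1/L$. Let $\hat\mu_c$ be the image of $\hat\nu_c$ under $\theta\mapsto c+\theta/J$. The *SRR estimate* is $\hat\mu=\sum_c\hat\mu_c$. Its atoms are frequency pairs, so no pairing step is needed.

### C. Instance Optimality

A *patch* is a square in $\mathbb T^2$ of side at most $60\lambda/N$. If $60\lambda/N\ge1$, the whole torus is a patch.

*Theorem 1:* Let $\delta\in(0,1)$ and $\beta=\lambda^2+\log(1/\delta)$, and suppose $L\ge C\beta$. For every $\mu\in\mathcal M(\kappa)$, the following hold together with probability at least $1-\delta$.

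- **(a)** $d(R(\hat\mu),R(\mu))\le C\sqrt{\beta/L}$.
- **(b)** Let $L'=\lfloor L/(C\beta)\rfloor$. For every patch $U$ there is a scene $\mu'\in\mathcal M(2\kappa)$ that equals $\hat\mu$ on $U$, equals $\mu$ at distance more than $60\lambda/N$ from $U$, and is $L'$-indistinguishable from $\mu$.
- **(c)** $\hat\mu$ is computed in $LN^2\lambda^{O(1)}$ real arithmetic operations, given tapers and matrices that depend only on $(N,\varepsilon,\kappa,L)$.

*Proof:* Parts (a) and (b) are proved in Appendix B, and part (c) in Section IV-B. □

To interpret (b), call a pseudometric $\ell$ on scenes a *local loss* if it depends only on their restrictions to some patch. Examples are the difference in the power of a sector, the distance between the centroids of a cluster, and the bounded-Lipschitz distance between the restricted measures. Define

$$\omega_\ell(\mu)=\sup\{\ell(\mu,\mu'):\ \mu'\in\mathcal M(2\kappa)\text{ is }L'\text{-indistinguishable from }\mu\}.$$

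*Corollary 1:* On the event of Theorem 1, $\ell(\hat\mu,\mu)\le\omega_\ell(\mu)$ for all local losses simultaneously.

Conversely, suppose a method uses $L'$ subarray snapshots to report an estimate and an error radius for $\ell$, valid with probability at least $0.9$ at every scene in $\mathcal M(2\kappa)$. Then, at the scene $\mu$, its radius is at least $\omega_\ell(\mu)/2$ with probability at least $0.55$.

*Proof:* With $\mu'$ from (b), $\ell(\hat\mu,\mu)=\ell(\mu',\mu)\le\omega_\ell(\mu)$.

For the converse, take any $\mu'$ in the supremum. Under $\mu$, the reported ball misses $\mu$ with probability at most $0.1$ and misses $\mu'$ with probability at most $0.1+0.25$. When it contains both, its radius is at least $\ell(\mu,\mu')/2$. Now let $\ell(\mu,\mu')$ increase to $\omega_\ell(\mu)$. □

*Remark 1:* The competing method may be designed for the particular loss and scene, and may use unlimited computation. The SRR estimator is told neither. ■

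### D. Fundamental Limits on the Number of MMV

For $n\le N$, let $L^*(n,\eta)$ be the least number of snapshots (1) for which some estimator achieves $d(\hat R,T_n(\mu)+I)\le\eta$ with probability at least $2/3$ for all $\mu\in\mathcal M(\kappa)$. Put

$$\Lambda=\min\Big\{N,\ \frac{\log\kappa}{\log\log\kappa}\Big\}.$$

*Theorem 2:* Let $N$ exceed an absolute constant, and let $\kappa\ge2N^2$ and $0<\eta\le1/13$. For $N/2\le n\le N'$,

$$\frac{\Lambda^2}{C\eta^2}\le L^*(n,\eta)\le\frac{C\Lambda^2}{\varepsilon^4\eta^2}. \tag{7}$$

The lower bound holds even for scenes consisting of finitely many point sources. In contrast, if $\kappa\ge N^{29}$, then

$$L^*(N,\eta)\ge\frac{N^2}{C\eta^2}. \tag{8}$$

*Proof:* See Appendices C and D. □

*Remark 2:* Take $\kappa=N^{29}$ and fixed $\eta$. On the whole array, the two-level Toeplitz structure saves at most a constant factor over the plain sample covariance. Giving up one percent of the aperture lowers the requirement from order $N^2$ to order $(\log N/\log\log N)^2$. ■

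The loss of snapshots in Theorem 1(b) is also nearly necessary.

*Corollary 2:* Let $\varepsilon\le1/4$, and let $N$ and $L'$ exceed absolute constants. Suppose an estimator based on $L$ snapshots has property (b) for this $L'$, with probability at least $2/3$ for every $\mu\in\mathcal M(\kappa)$. Then $L/L'\ge\Lambda^2/C$.

*Proof:* See Appendix E. □

## IV. Discussions

### A. Weighted Covariance Fitting With Few MMV

Theorem 1(a) provides the weight matrix for covariance matching long before the sample covariance is invertible.

*Corollary 3:* Let $R=R(\mu)$, and fix $\hat R$ with $d(\hat R,R)\le\eta<1$. Let $S$ be the sample covariance of $L_2$ fresh subarray snapshots. The Hermitian two-level Toeplitz matrix $X$ minimizing $\|S-X\|_{\hat R}$ is unbiased for $R$. The covariance of its lags is at most $\big(\frac{1+\eta}{1-\eta}\big)^2$ times the Cramér–Rao bound of the two-level Toeplitz model for these snapshots.

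*Proof:* On Hermitian matrices define $V(X)=RXR$ and $\hat V(X)=\hat RX\hat R$. Then $(1-\eta)^2V\preceq\hat V\preceq(1+\eta)^2V$, and $S$ has covariance $V/L_2$.

Let $\Psi$ map the real lag parameters to the Toeplitz matrix. The Cramér–Rao bound is $(\Psi^TV^{-1}\Psi)^{-1}/L_2$. The fit is the linear map $F=(\Psi^T\hat V^{-1}\Psi)^{-1}\Psi^T\hat V^{-1}$. It satisfies $F\Psi=I$ and

$$FVF^T\preceq(1-\eta)^{-2}(\Psi^T\hat V^{-1}\Psi)^{-1}\preceq\Big(\frac{1+\eta}{1-\eta}\Big)^2(\Psi^TV^{-1}\Psi)^{-1}.\qquad\square$$

### B. Computational Complexity

We count arithmetic operations, comparisons and square roots on real numbers.

Each coordinate of (4) is the Fourier transform at $c$ of the snapshot multiplied by a fixed taper. The taper is the convolution of $(h_s)$ with a conjugated column of $Q_0$. Folding modulo $J$ and applying one $J\times J$ FFT evaluates this coordinate for all $c$. Hence all matrices $\hat\Sigma_c^{(i)}$ cost $LN^2\lambda^{O(1)}$ operations.

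It remains to solve (6) in $\lambda^{O(1)}$ operations. We use the standard oracle argument [19]. After whitening by a Cholesky factor of $W_c$, the task is to find the point nearest to a given $x_0\in\mathbb R^m$, $m\le q^4$, in

$$\mathcal K=\mathrm{conv}\big(\{0\}\cup\phi([-1,1]^2)\big).$$

Here $\phi$ is a polynomial map of degree $O(q)$. On the event (12) below, $x_0$ and $\mathcal K$ have norm at most $(\kappa L)^{O(1)}$.

Let $\tau$ be a sufficiently small inverse power of $\kappa L$. A linear function can be maximized over $\mathcal K$ to accuracy $\tau$ in $\lambda^{O(1)}$ operations, with the maximizer equal to $0$ or some $\phi(\theta)$. To do so, bisect first on the value and then on the square. Each step decides a fixed number of polynomial inequalities in two variables, which takes $q^{O(1)}$ operations [20]. Markov's inequality for polynomials bounds the number of bisections.

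Now apply the ellipsoid method to

$$\mathrm{dist}(x_0,\mathcal K)=\max_{\|u\|\le1}\ \min_{x\in\mathcal K}\langle u,x_0-x\rangle .$$

At a center $u_i$ in the unit ball, the oracle returns $x_i$. The cut discards only points $u$ with

$$\langle u,x_0-x_i\rangle\le\langle u_i,x_0-x_i\rangle\le\mathrm{dist}(x_0,\mathcal K)+\tau .$$

Centers outside the ball are cut by the ball constraint. After $O(m^2\log(\kappa L))$ steps, the volume bound places every point of the ball within any prescribed inverse power of $\kappa L$ of a discarded point of the ball. Therefore

$$\mathrm{dist}(x_0,\mathrm{conv}\{x_i\})\le\mathrm{dist}(x_0,\mathcal K)+2\tau.$$

A convex quadratic program in the weights of the $x_i$ then yields $\hat\nu_c$. This proves Theorem 1(c).

### C. Scope

The theorems concern the uncompressed array and do not cover a fixed compression matrix as in [5]. The benchmark $\omega_\ell$ is that of an observer who does not know the number of sources, and $\hat\mu$ may have more atoms than $\mu$. The constants and the exponent of $\lambda$ in the running time have not been optimized. No simulations are reported, and no claim is made about speed on small arrays.

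## V. Conclusion

For uncorrelated Gaussian sources on a fully sampled square array, gridless 2D harmonic retrieval can be done in nearly linear time with no condition on the number or separation of the sources. The estimator attains the local information limit of each scene, at the cost of an $\varepsilon$ fraction of the aperture and a polylogarithmic factor in snapshots. For relative-error estimation of the subarray covariance, the snapshot requirement has order $\min\{N,\log\kappa/\log\log\kappa\}^2$.

## Appendix A: Proof of Lemma 1

If $J=1$, take $h=1$. The single band is the whole torus, so (3) holds.

Otherwise let $m=\lfloor g/r\rfloor\ge3J$ and $D_m(x)=m^{-1}\sum_{t\in[m]}e(xt)$. For $1/(2J)\le|x|\le1/2$,

$$|D_m(x)|\le\frac1{2m|x|}\le\frac13 .$$

The polynomial $D_m^r$ has at most $g$ coefficients, and they sum to one. Hence $\int|D_m|^{2r}\ge1/g$. The probability density $\Phi\propto|D_m|^{2r}$ therefore has mass at most $g\,9^{-r}\le\xi$ on $|x|\ge1/(2J)$.

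The convolution of $\Phi$ with the indicator of $[-\frac1{2J},\frac1{2J}]$ is a nonnegative trigonometric polynomial of degree less than $g$. By the Fejér–Riesz theorem it equals $|h_1|^2$, where $h_1$ has frequencies in $[g]$. Take $h(f)=h_1(f_1)h_1(f_2)$.

If $X$ has density $\Phi\otimes\Phi$, then $w_c(f)$ is the probability that $f-X$ lies in the square of side $1/J$ centered at $c$. These squares tile $\mathbb T^2$. If $f\notin B_c$, the event requires $\|X\|_\infty>1/(2J)$. This proves (3).

Finally, $|2\pi\theta_it_i/J|\le12\pi r/\varepsilon\le q/\mathrm e^2$. Each Taylor remainder is thus at most $(q/\mathrm e^2)^q/q!\le\mathrm e^{-q}\le\xi$. Each of the at most $N^2$ entries of $\tilde a_c$ has error at most $3\xi$. □

## Appendix B: Proof of Theorem 1(a) and (b)

We use two standard Gaussian bounds [21, Chs. 2 and 4]. Let $\gamma_1,\dots,\gamma_n$ be independent $\mathcal{CN}(0,I_D)$ vectors, and let $E=n^{-1}\sum_l\gamma_l\gamma_l^H-I$. For a fixed Hermitian $M$, each of the following holds with probability at least $1-2\mathrm e^{-t}$:

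$$|\mathrm{Tr}(ME)|\le C\|M\|_F\sqrt{t/n}\ \ \ (t\le n),\qquad \|E\|\le C\sqrt{(D+t)/n}\ \ \ (D+t\le n). \tag{9}$$

Write $\rho=\mu+df$, $R=R(\mu)=T(\rho)$ and $\mu_c=w_c\mathbf 1_{B_c}\mu$. Let $\nu_c$ be a nonnegative measure on $[-1,1]^2$ with image $\mu_c$. It is feasible in (6). We use $J^2\le\kappa$ and $\xi\kappa^2\le1/(64L)$ without further mention.

### A. Truncation Errors

For $a=a_{N'}(c+\theta/J)$, Lemma 1 gives $\|aa^H-\tilde a_c\tilde a_c^H\|_F\le7\xi N^2$. Hence

$$\|T(\mu_c)-Q_c\mathcal B(\nu_c)Q_c^H\|_F\le7\xi\kappa, \tag{10}$$

and the same holds for the pair $(\hat\mu_c,\hat\nu_c)$. Since $w_c\le2\xi$ off $B_c$, we also have

$$\|\Sigma_c-G-\mathcal B(\nu_c)\|_F\le9\xi\kappa,\qquad Q_c\Sigma_cQ_c^H\preceq T(w_c\rho)+8\xi\kappa I. \tag{11}$$

The first bound follows from (5) and (10). For the second, put $P_c=Q_cQ_c^H$, so that the left side equals $P_cT(w_c\rho)P_c$. In the band, $\|P_caa^HP_c-aa^H\|\le6\xi N^2$. The out-of-band part has norm at most $2\xi\kappa$.

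### B. Error in One Band

We have $q^2+\log(J^2/\delta)\le C\beta$. By (9) and a union bound, with probability at least $1-\delta/2$,

$$\tfrac12\Sigma_c\preceq\hat\Sigma_c^{(i)}\preceq2\Sigma_c\qquad\text{for all }c\text{ and }i=1,2. \tag{12}$$

The matrices $b(\theta)b(\theta)^H$ span a real space $\mathcal H$ of dimension at most $(2q-1)^2$, because they are polynomials of degree at most $2q-2$ in each of $\theta_1,\theta_2$. Let $\Pi_c$ be the orthogonal projection onto $\mathcal H$ for the norm $\|\cdot\|_{W_c}$.

Condition on a first group of snapshots for which (12) holds with $i=1$. Take $X\in\mathcal H$ with $\|X\|_{W_c}=1$. The inner product of $X$ with $\hat\Sigma_c^{(2)}-\Sigma_c$ has the form $\mathrm{Tr}(ME)$, where

$$M=\Sigma_c^{1/2}W_c^{-1}XW_c^{-1}\Sigma_c^{1/2},\qquad\|M\|_F\le2 .$$

Apply (9) on a $1/2$-net of the unit sphere of $\mathcal H$, which has at most $5^{4q^2}$ points, and take a union bound over $c$. With conditional probability at least $1-\delta/2$,

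$$\|\Pi_c(\hat\Sigma_c^{(2)}-\Sigma_c)\|_{W_c}\le C\sqrt{\beta/L}\qquad\text{for all }c. \tag{13}$$

Assume (12) and (13) from now on. Put

$$U_c=\mathcal B(\hat\nu_c)-\mathcal B(\nu_c)\in\mathcal H,\qquad Z_c=\hat\Sigma_c^{(2)}-G-\mathcal B(\nu_c).$$

Near-optimality in (6) gives $\|Z_c-U_c\|_{W_c}^2\le\|Z_c\|_{W_c}^2+1/L$. Therefore

$$\|U_c\|_{W_c}^2\le2\|U_c\|_{W_c}\|\Pi_cZ_c\|_{W_c}+1/L .$$

Since $W_c\succeq\kappa^{-1}I$, (11) and (13) give $\|\Pi_cZ_c\|_{W_c}\le C\sqrt{\beta/L}+9\xi\kappa^2$. Hence

$$\|U_c\|_{W_c}\le C\sqrt{\beta/L}. \tag{14}$$

### C. Assembling the Bands

By (3), (11), (12) and $8\xi\kappa\le\kappa^{-1}$,

$$\sum_cQ_cW_cQ_c^H\preceq2\sum_c\big(T(w_c\rho)+2\kappa^{-1}I\big)\preceq2R+4I\preceq6R .$$

For any set $\mathcal C$ of bands, the block row $Y=[R^{-1/2}Q_cW_c^{1/2}]_{c\in\mathcal C}$ thus satisfies $\|Y\|^2\le6$. Put $\Delta_{\mathcal C}=\sum_{c\in\mathcal C}T(\hat\mu_c-\mu_c)$. By (10) and $R\succeq I$,

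$$R^{-1/2}\Delta_{\mathcal C}R^{-1/2}=Y\,\mathrm{diag}\big(W_c^{-1/2}U_cW_c^{-1/2}\big)_{c\in\mathcal C}\,Y^H+F,$$

with $\|F\|_F\le14\xi\kappa J^2\le1/L$. So (14) yields

$$\|R^{-1/2}\Delta_{\mathcal C}R^{-1/2}\|\le C\sqrt{\beta/L},\qquad\|\Delta_{\mathcal C}\|_R\le C\sqrt{|\mathcal C|\beta/L}. \tag{15}$$

We have $\hat\mu-\mu=\sum_c(\hat\mu_c-\mu_c)-\chi\mu$ and $\|T(\chi\mu)\|_F\le2\xi\kappa\le1/L$. The first bound in (15), applied to all bands, proves (a).

For (b), let $\mathcal C$ be the set of bands that meet $U$. By (2), $|\mathcal C|\le63^2$, and these bands lie within $60\lambda/N$ of $U$. Define

$$\mu'=\mu+\sum_{c\in\mathcal C}(\hat\mu_c-\mu_c)-\mathbf 1_U\chi\mu .$$

By (3), the measure $\mu-\sum_{c\in\mathcal C}\mu_c-\mathbf 1_U\chi\mu$ is nonnegative and vanishes on $U$. Hence $\mu'$ is a scene. It equals $\hat\mu$ on $U$ and equals $\mu$ outside the bands of $\mathcal C$.

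Let $x_i$ be the eigenvalues of $R^{-1/2}(R(\mu')-R)R^{-1/2}$. By (15), $\sum_ix_i^2\le C\beta/L$. This is at most $1/4$ if the constant in the hypothesis on $L$ is large enough. Then $R(\mu')\preceq\frac32R$, and comparing diagonal entries gives $\mu'\in\mathcal M(2\kappa)$.

The Kullback–Leibler (KL) divergence per subarray snapshot is

$$\sum_i\big(x_i-\log(1+x_i)\big)\le\sum_ix_i^2\le C\beta/L .$$

For $L'$ snapshots it is at most $1/8$, if the constant defining $L'$ is large enough. Pinsker's inequality bounds the total variation distance by $1/4$. □

## Appendix C: Upper Bound in Theorem 2

Relative error does not increase on passing to a principal submatrix, so we may take $n=N'$. If $\Lambda=N$, the sample covariance suffices by (9). Assume then that $\Lambda=\log\kappa/\log\log\kappa$.

Let $m=\lceil g/2\rceil$, and define weights $v_s\ge0$, which sum to one, by

$$H(f)=D_m(f_1)^2D_m(f_2)^2=\sum_{s\in[g]^2}v_se(f\cdot s).$$

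Let $y_{[s]}$ be the restriction of $y$ to $s+[N']^2$. The tapered spatial smoothing estimator

$$\hat S=\frac1L\sum_l\sum_sv_s\,y_{[s]}(l)\,y_{[s]}(l)^H$$

has mean $R$.

*Reduction to few variables per cell.* Write $y=\int a_N\,d\mathsf W$, where $\mathsf W$ is complex Gaussian white noise with intensity $\rho$. Partition $\mathbb T^2$ into $N^2$ square cells of side $1/N$. In this appendix $c$ denotes both a cell and its center.

Choose $q_0\le C\Lambda$ with $\pi^{q_0}/q_0!\le1/\kappa$. In $L^2(c,\rho)$, let $(\varphi_{c,i})_i$ be a real orthonormal basis of the polynomials of degree less than $q_0$ in each variable. The variables $\gamma_{c,i}=\int\varphi_{c,i}\,d\mathsf W$ are independent and $\mathcal{CN}(0,1)$. Put

$$y^0=\sum_{c,i}\gamma_{c,i}\int a_N\varphi_{c,i}\,d\rho,\qquad y^1=y-y^0 .$$

Then $\mathbb E\|y^0\|^2\le\kappa$. On each cell, Taylor's theorem approximates every entry of $a_N$ by such a polynomial within $3/\kappa$. So $\mathbb E\|y^1\|^2\le9/\kappa$.

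Let $\hat S^0$ be the estimator computed from $y^0$. Then $\hat S-\hat S^0$ is an average of $L$ independent matrices, each with Frobenius norm at most $\|y^1\|(2\|y^0\|+\|y^1\|)$. This quantity has second moment at most $C$. By Chebyshev's inequality, with probability at least $5/6$, the matrix $\hat S-\hat S^0$ is within $C/\sqrt L$ of its mean in Frobenius norm.

*The main term.* Let

$$E_{cc'}=\frac1L\sum_l\gamma_c(l)\gamma_{c'}(l)^H-\delta_{cc'}I.$$

We have $\log N\le\log\kappa\le C\Lambda^2$. Applying (9) to every pair of cells gives $\max_{c,c'}\|E_{cc'}\|\le C\Lambda/\sqrt L$ with probability at least $5/6$.

For a vector $u$, write $u(f)=u^Ha_{N'}(f)$ and $\|u\|_c^2=\int_c|u|^2d\rho$. Then $u^H(\hat S^0-\mathbb E\hat S^0)u$ equals

$$\sum_{c,c'}\int_c\int_{c'}u(f)\overline{u(f')}\,H(f-f')\sum_{i,i'}(E_{cc'})_{ii'}\varphi_{c,i}(f)\varphi_{c',i'}(f')\,d\rho(f')\,d\rho(f). \tag{16}$$

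Summation by parts gives $|D_m^{(i)}(x)|\le(2\pi m)^i\min\{1,(2m|x|)^{-1}\}$ for $|x|\le1/2$. By Leibniz's rule,

$$|(D_m^2)^{(i)}(x)|\le(4\pi N)^i\psi(x),\qquad\psi(x)=\min\{1,(g|x|)^{-2}\}.$$

Expand $H(f-f')$ in powers of $f-c$ and $f'-c'$, whose coordinates are at most $1/(2N)$ in modulus. On $c\times c'$ this writes $H$ as a series of products $F_1(f)F_2(f')$ with $|F_1|,|F_2|\le1$. The absolute coefficients sum to at most $\mathrm e^{8\pi}\psi(c_1-c_1')\psi(c_2-c_2')$.

By Bessel's inequality, each such product contributes at most $\|E_{cc'}\|\,\|u\|_c\|u\|_{c'}$ to (16). Moreover,

$$\sum_{c'}\psi(c_1-c_1')\psi(c_2-c_2')\le C(N/g)^2\le C\varepsilon^{-2},\qquad\sum_c\|u\|_c^2=u^HRu .$$

By the Schur test, (16) is at most $C\varepsilon^{-2}\Lambda L^{-1/2}\,u^HRu$ in modulus. Since $R\succeq I$, we obtain $d(\hat S,R)\le C\varepsilon^{-2}\Lambda/\sqrt L$ with probability at least $2/3$. □

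## Appendix D: Lower Bounds in Theorem 2

The idea is to place many strong sources in the nulls of one filter $p$. We then choose a background under which no filter on the whole array senses their displacements much better than $p$ does. The location errors of all these sources accumulate in the output of $p$.

### A. A Reduction to Testing

Use the coordinates $x=2\pi Nf$, and let $\partial=\partial/\partial x_1$. Let $\mathcal P_n$ be the trigonometric polynomials with frequencies in $[n]^2$, and let $\|\cdot\|_2$ be the $L^2(df)$ norm. By Cauchy–Schwarz,

$$\sup|\partial^iu|\le N\|u\|_2\qquad(u\in\mathcal P_N,\ i\ge0). \tag{17}$$

*Lemma 2:* Let $\mu_0$ be a scene, and put $\|u\|_0^2=\int|u|^2(d\mu_0+df)$. Let $x^1,\dots,x^K$ be points, with $K\ge24$. Suppose that $p,q_1,\dots,q_K\in\mathcal P_n$ and $A,M\ge1$ satisfy:

1. $\|p\|_0=1$, $p(x^i)=0$, and $q_i(x^{i'})=\delta_{ii'}$;
2. with $\gamma_i=|\partial p(x^i)|$, we have $|\partial u(x^i)|\le A\gamma_i\|u\|_0$ for all $u\in\mathcal P_N$;
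3. the numbers $K$, $N^2\mu_0(\mathbb T^2)$, $N\|q_i\|_2$ and $N/\gamma_i$ are all at most $M$.

If $\kappa\ge N^2+3601M^7$ and $\eta\le1/13$, then $L^*(n,\eta)\ge K/(CA^2\eta^2)$.

*Proof:* Set

$$P=3600M^6,\qquad\zeta=\frac{M^2}{\sqrt P},\qquad\theta=\frac{13\eta}{\sqrt K},\qquad\Delta_i=\frac{\theta N}{\sqrt P\gamma_i}\le\frac{\theta M}{\sqrt P}.$$

Then $K\zeta\le1/60$ and $\theta\sqrt K\le1$. For $\sigma\in\{0,1\}^K$, let $\mu_\sigma$ be $\mu_0$ plus sources of power $P/N^2$ at the points $x^i_\sigma=x^i+(\sigma_i\Delta_i,0)$. All these scenes lie in $\mathcal M(\kappa)$.

For $u\in\mathcal P_N$, define the vector $\mathbf u_\sigma=(\sqrt P/N)\,(u(x^i_\sigma))_i\in\mathbb C^K$. The covariance form of $\mu_\sigma$ is then

$$\langle u,v\rangle_\sigma=\langle u,v\rangle_0+\langle\mathbf u_\sigma,\mathbf v_\sigma\rangle .$$

If $\|u\|_0\le1$, Taylor's theorem and (17) give

$$\frac{\sqrt P}N\big|u(x^i_\sigma)-u(x^i)-\sigma_i\Delta_i\,\partial u(x^i)\big|\le\theta\zeta . \tag{18}$$

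*Divergence.* Revealing the amplitudes of the $K$ added sources can only increase the KL divergence. Given these amplitudes, the snapshots are Gaussian with the common covariance $T_N(\mu_0)+I$. Since the amplitudes are independent and centered, the divergence per snapshot between $\sigma$ and $\sigma'$ is at most

$$\sum_i\frac P{N^2}\sup_{u\in\mathcal P_N,\ \|u\|_0\le1}|u(x^i_\sigma)-u(x^i_{\sigma'})|^2\le K(2A\theta)^2=676A^2\eta^2 .$$

Here we used (18) and condition 2.

*Separation.* Let $\sigma$ and $\sigma'$ differ in $m\ge K/8$ places. Put $\omega_i=\partial p(x^i)/\gamma_i$ and $o_i=(\sigma_i-\sigma_i')\omega_i/\sqrt m$, so that $\|o\|=1$. Define $v=(N/\sqrt P)\sum_io_iq_i$.

By (17), $|q_i(x^{i'}_\sigma)-\delta_{ii'}|\le\zeta$ and $\|q_i\|_0^2\le(1+M)\|q_i\|_2^2$. Together with (18), this gives

$$\|\mathbf p_\sigma-\theta(\sigma_i\omega_i)_i\|\le\theta\zeta\sqrt K,\qquad\|\mathbf v_\sigma-o\|\le K\zeta,\qquad\|v\|_0\le2\zeta\sqrt K .$$

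The same bounds hold for $\sigma'$. It follows that $\|p\|_\sigma\|v\|_\sigma\le3/2$, likewise for $\sigma'$, and

$$|\langle p,v\rangle_\sigma-\langle p,v\rangle_{\sigma'}|\ge\theta\sqrt m-6K\zeta\,\theta\sqrt K\ge\tfrac14\theta\sqrt K>3\eta .$$

A matrix within relative error $\eta$ of both covariances would force this difference to be at most $3\eta$. So no such matrix exists.

By the Varshamov–Gilbert bound, there are at least $2^{K/8}$ vectors $\sigma$ at mutual distance at least $K/8$. A successful estimator identifies $\sigma$ among them with probability at least $2/3$. Fano's inequality [22, Ch. 2] gives

$$676A^2\eta^2L\ge(K/12-1)\log2,$$

which proves the lemma. □

### B. Proof of the Lower Bound in (7)

Let $5\le k\le N/4$. Define

$$\alpha_i=\frac ik\ \ (1\le i\le k),\qquad\Pi(x)=\prod_i(x-\alpha_i),\qquad x_m=\frac{m\pi}2-\frac14\ \ (m\in\mathbb Z).$$

Write $\langle m\rangle=\max\{1,|m|\}$. Then $|x_m-\alpha_i|\ge\langle m\rangle/4$ and $|\Pi'(\alpha_i)|\ge k^{-k}$. Define two measures on $\mathbb R$:

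$$\nu_1=\sum_m\frac{\delta_{x_m}}{\langle m\rangle^2\,\Pi(x_m)^2}+k^{2k+5}\sum_i\delta_{\alpha_i},\qquad\nu_2=\sum_m\frac{\delta_{x_m}}{\langle m\rangle^2}.$$

Both have mass at most $k^{Ck}$.

*Sampling inequalities.* We claim that every $u(x)=\sum_{t\in[N]}u_t\mathrm e^{jxt/N}$ satisfies

$$|u'(\alpha_i)|^2\le C\,\Pi'(\alpha_i)^2\int|u|^2d\nu_1,\qquad|u(\alpha_i)|^2\le C\int|u|^2d\nu_2 . \tag{19}$$

Consider the meromorphic function

$$F(x)=\frac{u(x)\sin(x-\alpha_i)}{(x-\alpha_i)^2\,\Pi(x)\,\sin(2x+1/2)} .$$

Take large squares whose vertical sides pass midway between consecutive points $x_m$. On their boundaries, $|\sin(2x+1/2)|\ge\mathrm e^{2|\mathrm{Im}\,x|}/C$, while the numerator is $O(\mathrm e^{2|\mathrm{Im}\,x|})$. So $F=O(|x|^{-2})$ there, and the residues of $F$ sum to zero. Using $\sin(2x+1/2)\ge0.4$ on $[0,1]$, we bound them as follows.

- At $x_m$, the residue has modulus at most $8|u(x_m)|/(\langle m\rangle^2|\Pi(x_m)|)$.
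- At $\alpha_l$ with $l\ne i$, it has modulus at most $Ck^{k+1}|u(\alpha_l)|$.
- At $\alpha_i$, write $F=u\Gamma/(x-\alpha_i)^2$. The residue is $u'(\alpha_i)\Gamma(\alpha_i)+u(\alpha_i)\Gamma'(\alpha_i)$. Here $|\Gamma(\alpha_i)|\ge1/|\Pi'(\alpha_i)|$, and logarithmic differentiation gives $|\Gamma'(\alpha_i)|\le Ck^{k+2}$.

Therefore

$$\frac{|u'(\alpha_i)|}{|\Pi'(\alpha_i)|}\le8\sum_m\frac{|u(x_m)|}{\langle m\rangle^2|\Pi(x_m)|}+Ck^{k+2}\sum_l|u(\alpha_l)| .$$

Cauchy–Schwarz gives the first inequality in (19). The same argument with $\Pi$ replaced by $1$ has a simple pole at $\alpha_i$ and gives the second.

*Test polynomials.* Let $s=\lfloor N/(4k)\rfloor/N\in[\frac1{8k},\frac1{4k}]$, and put

$$\phi_i(x)=\frac{\mathrm e^{js(x-\alpha_i)}-1}{js},\qquad D(x)=\frac1{\lceil N/4\rceil}\sum_{t\in[\lceil N/4\rceil]}\mathrm e^{jxt/N}.$$

On $\mathbb R$, we have $|\phi_i(x)|\le\min\{|x-\alpha_i|,16k\}$ and $|D|\le1$. On $[0,1]$, we have $|\phi_i(x)|\ge(1-s^2/24)|x-\alpha_i|$ and $|D|\ge0.9$. The polynomial

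$$p_*(x_1,x_2)=D(x_1)D(x_2)\prod_i\phi_i(x_1)$$

has degree less than $N/2$ in each variable, so it lies in $\mathcal P_n$. It vanishes on the lines $x_1=\alpha_i$, and in particular at the $K=k^2$ points $(\alpha_i,\alpha_l)$. With $Z=4(16k)^k$,

$$|\partial p_*(\alpha_i,\alpha_l)|\ge\frac{|\Pi'(\alpha_i)|}C,\qquad\int|p_*|^2d(\nu_1\otimes\nu_2)\le C,\qquad\|p_*\|_2\le\frac ZN .$$

Let $\mu_0$ be the image on $\mathbb T^2$ of $(Z/N)^2\,\nu_1\otimes\nu_2$. It has finitely many atoms, because the $x_m$ take $4N$ values modulo $2\pi N$. Then $\|p_*\|_0\le CZ/N$. Hence $p=p_*/\|p_*\|_0$ satisfies

$$|\partial p(\alpha_i,\alpha_l)|\ge\frac{N|\Pi'(\alpha_i)|}{CZ}.$$

On the other hand, applying the two inequalities of (19) in the two variables gives

$$|\partial u(\alpha_i,\alpha_l)|\le\frac{CN|\Pi'(\alpha_i)|}Z\,\|u\|_0\qquad(u\in\mathcal P_N).$$

So condition 2 of Lemma 2 holds with an absolute constant $A$.

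For the interpolants, normalize $D\prod_{l\ne i}\phi_l$ to equal one at $\alpha_i$, and take tensor products. Conditions 1 and 3 then hold with $M=k^{Ck}$.

Choose $k=\lfloor\Lambda/C\rfloor$ with $C$ large. For large $N$ this gives $5\le k\le N/4$ and $3601M^7\le\kappa/2$. Since $N^2\le\kappa/2$, Lemma 2 yields the lower bound in (7). □

### C. Proof of (8)

Return to the variable $f$, keeping $\partial$ as above. Take

$$p(f)=\frac{1-e((N-1)(f_1+f_2))}{\sqrt2}.$$

Let $\mu_0$ be $N^2$ times the Haar probability measure of the subgroup $\{p=0\}$. Use the $K=(N-1)^2$ points of the grid $((N-1)^{-1}\mathbb Z/\mathbb Z)^2$. Then $\|p\|_0=1$ and $\gamma_i=(N-1)/(\sqrt2N)\ge1/3$. The Dirichlet interpolants on $[N-1]^2$ have $\|q_i\|_2=1/(N-1)$.

The Fourier coefficients of this Haar measure are one at the multiples of $(N-1,N-1)$ and zero elsewhere. Write $u\in\mathcal P_N$ as $u=\alpha p+u^\perp$, with $u^\perp$ orthogonal to $p$ in $L^2(df)$. Then $\int|u|^2d\mu_0\ge N^2\|u^\perp\|_2^2$. By (17),

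$$|\partial u(x^i)|\le|\alpha|\gamma_i+N\|u^\perp\|_2\le4\gamma_i\|u\|_0 .$$

Lemma 2 applies with $n=N$, $A=4$ and $M=N^4$, since $N^2+3601N^{28}\le N^{29}$ for large $N$. □

## Appendix E: Proof of Corollary 2

Let $\tilde\mu$ be the estimate, and let $n=N'-g+1\ge N/2$. Define

$$\hat R=I+\sum_cT_n(w_c\mathbf 1_{B_c}\tilde\mu).$$

By (2), every band is a patch. On the event in (b), let $\mu_c'$ be the scene provided for $B_c$.

For a vector $u$, put $u_c(f)=h(f-c)\,u^Ha_n(f)\in\mathcal P_{N'}$. Since $\mu_c'=\tilde\mu$ on $B_c$, (3) gives

$$\Big|u^H\hat Ru-\sum_c\int|u_c|^2(d\mu_c'+df)\Big|\le4\xi\kappa J^2\|u\|^2\le\frac{4\|u\|^2}{\kappa^2L}.$$

Each integral is the variance of the output of a filter on the subarray. By Chebyshev's inequality, its empirical value from $L'$ snapshots is within a factor $1\pm3/\sqrt{L'}$ with probability at least $8/9$. The same holds under $\mu$. Since $\mu_c'$ and $\mu$ are $L'$-indistinguishable, the two intervals must overlap. For large $L'$, the two variances therefore agree within a factor $1\pm7/\sqrt{L'}$.

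Summing over $c$ and using $\sum_cw_c=1$, we obtain

$$d(\hat R,T_n(\mu)+I)\le\eta:=\frac7{\sqrt{L'}}+\frac4{\kappa^2L}\le\frac1{13}.$$

Theorem 2 now gives $\Lambda^2/C\le L\eta^2\le98L/L'+32\kappa^{-4}$. For large $N$, this implies $L/L'\ge\Lambda^2/C$. □
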